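\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{On the Reproducibility of Simulated Annealing\\ with the Generalised Langevin Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether two runs of the generalised Langevin annealing of Chak, Kantas and Pavliotis eventually agree if they are driven by the same noise. At a generic minimum, in any dimension, we show that the answer is given by the sign of a constant $\Lambda$ that does not depend on the cooling schedule. For the schedule $T_t=E/\ln t$, the derivative of a run with respect to its initial condition has norm $\exp((\Lambda+o(1))Et/\ln t)$. If $\Lambda<0$, two runs merge at this rate. If $\Lambda>0$, they are a distance of order one apart at arbitrarily late times, although both converge in probability to the minimiser. Strong coupling to the auxiliary variable gives $\Lambda<0$ and weak coupling gives $\Lambda>0$, with sharp asymptotics. For every choice of the parameters, the second case occurs for some strongly convex losses with condition number arbitrarily close to one. It has no counterpart in the overdamped and underdamped dynamics with which the method was originally compared.
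\end{abstract}

\section{Introduction}
Simulated annealing searches for a minimiser of a loss $U:\R^n\to\R$ by following a random dynamics whose temperature $T_t$ is lowered to zero. The classical choice \cite{HKS} is the overdamped equation
\begin{equation}\label{od}
dX_t=-\nabla U(X_t)\,dt+\sqrt{2T_t}\,dW_t .
\end{equation}
Monmarch\'e \cite{Mon} analysed the underdamped equation
\begin{equation}\label{ud}
dX_t=Y_t\,dt,\qquad dY_t=-\nabla U(X_t)\,dt-T_t^{-1}\mu Y_t\,dt+\sqrt{2\mu}\,dW_t ,
\end{equation}
and Chak, Kantas and Pavliotis \cite{CKP} introduced the generalised Langevin version
\begin{subequations}\label{gl}
\begin{align}
dX_t&=Y_t\,dt,\\
dY_t&=-\nabla U(X_t)\,dt+\lambda^\top Z_t\,dt,\\
dZ_t&=-\lambda Y_t\,dt-T_t^{-1}AZ_t\,dt+\Sigma\,dW_t.\label{gl3}
\end{align}
\end{subequations}
Here $Z_t\in\R^m$, the matrix $\lambda\in\R^{m\times n}$ has rank $n$, $z^\top Az\ge A_c|z|^2$ for some $A_c>0$, and $\Sigma\Sigma^\top=A+A^\top$. The matrix $A$ is symmetric in \cite{CKP}, but we will not need this. All three dynamics converge in probability to the global minimisers under sufficiently slow logarithmic cooling. Later work has weakened the hypotheses on $U$ and treated fast cooling for \eqref{ud} \cite{JM}, and has covered discretisations of third order dynamics \cite{WZ}.

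These results describe the law of a single run. Our question concerns two runs.
\begin{quote}
\emph{If the noise path $W$ is kept and the initial condition is changed, does annealing eventually produce the same trajectory?}
\end{quote}
This is what one hopes for on fixing a random seed. The answer also determines whether synchronous coupling can be used to analyse the algorithm and whether pathwise derivatives of a long run stay bounded.

One expects the answer to be yes, since both runs spend nearly all their time in a shrinking neighbourhood of a minimiser, where $U$ is almost quadratic. For \eqref{od} and \eqref{ud} this reasoning is correct. For \eqref{gl} it fails, because of the position of the temperature in \eqref{gl3}. The variable $Z$ relaxes in a time of order $T_t$, and eliminating it leaves the friction matrix $T_t\lambda^\top A^{-1}\lambda$ acting on $Y$. The runs therefore oscillate about the minimiser and attract each other at a rate of order $T_t$. Their energies are of order $T_t$, so anharmonicity makes their frequencies differ by an amount that is also of order $T_t$. Cooling never makes either effect negligible, and the outcome is decided by constants.

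Instability caused by noise together with an amplitude dependent frequency is known as shear-induced chaos \cite{LY}. Baxendale and Goukasian \cite{BG} found the asymptotics of the Lyapunov exponent for small random perturbations of planar Hamiltonian systems. The results closest to ours concern the planar Hopf normal form with additive noise. For that equation Chemnitz and Engel \cite{CE} proved that the exponent can be positive, and Baxendale \cite{Bax} obtained its growth for large shear using the rescaling of Pinsky and Wihstutz \cite{PW}. Beyond the plane, positivity is known for a class of weakly damped Euler-like systems \cite{BBP}, and sharp asymptotics were recently found for an Euler triad \cite{triad}. In the other direction, \cite{FGS} gives conditions under which a negative exponent implies synchronisation, and \cite{Mon2} proves almost sure contraction for generalised Langevin dynamics with convex potentials and sufficiently high friction. All these works concern equations with constant parameters. We know of no earlier treatment of the question above for \eqref{gl}.

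\subsection{Contributions and organisation of the paper}
Our results are as follows.
\begin{itemize}
\item Theorem \ref{main} gives the exact almost sure growth rate of perturbations of \eqref{gl}, for nonconvex losses in any dimension. It is $\Lambda\int_0^tT_s\,ds$ on the logarithmic scale, where $\Lambda$ is the Lyapunov exponent of an explicit equation on $\C^n$. The same $\Lambda$ serves for logarithmic cooling and for $T_t=t^{-\theta}$ with $0<\theta<1$.
\item The same theorem treats two runs at a finite distance. They merge if $\Lambda<0$. If $\Lambda>0$, their rescaled errors have a nondegenerate joint limit law in time average, and under logarithmic cooling their difference does not tend to zero.
\item Theorem \ref{sign} shows that both signs occur and gives the sharp weak coupling asymptotics of $\Lambda$. For $n=1$ this is the counterpart, without nonlinear damping, of \cite[Theorem 3.1]{Bax}. Our proof covers any number of coupled modes.
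\item It follows that no tuning of $A$ and $\lambda$ makes \eqref{gl} reproducible on all strongly convex losses with a given condition number larger than one (Corollary \ref{convex}).
\end{itemize}
Section \ref{sec:main} contains the assumptions and theorems, and Section \ref{sec:ex} their consequences for tuning. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists what remains open. The comparison with \eqref{od} and \eqref{ud} is proved in Appendix \ref{app}.

\section{Main Result}\label{sec:main}
Let $\zeta_t=(X_t,Y_t,Z_t)$ and $\tilde\zeta_t=(\tilde X_t,\tilde Y_t,\tilde Z_t)$ be two solutions of \eqref{gl}, called runs, with the same $W$. Let $J_t$ be the derivative of $\zeta_t$ with respect to $\zeta_0$, and put
\[
S_t=\int_0^tT_s\,ds .
\]
We write $|\cdot|$ for Euclidean and operator norms, and regard $\C^n$ as $\R^{2n}$ with inner product $\langle\cdot,\cdot\rangle$. We fix a nondegenerate local minimiser of $U$. After a translation and a rotation, which preserve the form of \eqref{gl}, it is the origin and its Hessian is diagonal.

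\begin{assumption}\label{a1}
The loss $U$ is smooth with bounded second derivatives, $U(0)=0$, $\nabla U(0)=0$ and $D^2U(0)=\Omega^2$, where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ and $\omega_j>0$. Moreover $\sum_jk_j\omega_j\ne0$ for all $k\in\mathbb Z^n$ with $0<\sum_j|k_j|\le4$.
\end{assumption}

Define $\ell:\R^{2n}\to\C^n$ by $\ell(x,y)_j=(\omega_jx_j+iy_j)/\sqrt{2\omega_j}$. By the Birkhoff normal form theorem \cite[Appendix 7]{Arn}, there are a real symmetric matrix $b$ and a smooth local diffeomorphism $\Phi$, with $\Phi(0)=0$ and $D\Phi(0)=\ell$, that carries the vector field $(y,-\nabla U(x))$ to
\begin{equation}\label{birk}
-i\Omega a+N(a)+O(|a|^4),\qquad N_j(a)=-ia_j\sum_kb_{jk}|a_k|^2 .
\end{equation}
The twist matrix $b$ is determined by the derivatives of $U$ at $0$ up to order four.

\begin{assumption}\label{a2}
All principal minors of $b$ are nonzero, and the graph on $\{1,\dots,n\}$ that joins $j$ to $k$ when $b_{jk}\neq0$ is connected.
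\end{assumption}

\begin{assumption}\label{a3}
The temperature $T_t>0$ is continuously differentiable, $T_t\to0$ and $\dot T_t/T_t^2\to0$.
\end{assumption}

\begin{assumption}\label{a4}
The variables $\zeta_0$, $\tilde\zeta_0$ and $W$ are independent, and $\tilde\zeta_0$ has a density.
\end{assumption}

\begin{remark}\label{generic}
Adding $\sum c_{jk}x_j^2x_k^2$ to $U$ near $0$, with $c$ symmetric, adds $2c_{jk}/(\omega_j\omega_k)$ to $b_{jk}$ for $j\ne k$ and $3c_{jj}/\omega_j^2$ to $b_{jj}$. Hence the conditions on $\omega$ and $b$ hold for an open dense set of fourth order Taylor polynomials at a minimum. Assumption \ref{a3} covers every cooling schedule allowed in the main theorem of \cite{CKP}.
\end{remark}

These four assumptions are in force from now on. We say that a run \emph{settles} if
\begin{equation}\label{settle}
\int_0^tT_s^{-k}\,\one_{\{|\zeta_s|\ge\rho\}}\,ds=o(S_t)\qquad\text{for all }\rho>0,\ k\in\mathbb N .
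\end{equation}
This allows the infinitely many excursions that occur under logarithmic cooling.

\begin{prop}\label{p:settle}
A run that converges to $0$ settles. A run settles almost surely in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $x\cdot\nabla U(x)\ge c|x|^2$ for some $c>0$ and all $x$.
\item $T_t=E/\ln t$ for large $t$, $U$ grows quadratically and has $0$ as its only global minimiser, and for some $c>0$ the law of $\zeta_t$ has relative entropy $O(t^{-c})$ with respect to the Gibbs measure $\mu_{T_t}\propto\exp(-(U(x)+|y|^2/2+|z|^2/2)/T_t)$.
\end{enumerate}
\end{prop}

The entropy bound in (ii) is the conclusion of \cite[Proposition 4]{CKP}. In particular, that result supplies it when $A$ is symmetric, $x\cdot\nabla U\ge c|x|^2-C$, the difference between $U$ and some positive definite quadratic form has oscillation less than $E$, and the initial law has a smooth bounded density with finite Fisher information and second moment.

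We now define $\Lambda$. Put
\[
G=\lambda^\top A^{-1}\lambda,\qquad\gamma_j=G_{jj}>0,\qquad\sigma_j^2=\frac{\gamma_j}{2\omega_j},\qquad F_j(a)=-\frac{\gamma_j}2a_j+N_j(a).
\]
With independent standard planar Brownian motions $B_j$, consider
\begin{equation}\label{lim}
da_j=F_j(a)\,ds+\sigma_j\,dB_j,\qquad j=1,\dots,n .
\end{equation}
The field $N$ preserves volume and each $|a_j|$. So the processes $|a_j|$ have the same joint law as for $N=0$, there is no explosion, and the product $\pi$ of rotation invariant Gaussian laws with $\E|a_j|^2=1/\omega_j$ is invariant. By ellipticity it is the only invariant probability. Let $\mathcal J_s$ solve $\dot{\mathcal J}_s=DF(a_s)\mathcal J_s$, $\mathcal J_0=I$, along the stationary solution. By the subadditive ergodic theorem,
\[
\Lambda=\Lambda(\gamma,b):=\lim_{s\to\infty}s^{-1}\ln|\mathcal J_s|
\]
exists almost surely and in $L^1$, and is deterministic. Its dependence on $\omega$ is left implicit.

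Write two solutions of \eqref{lim} with the same noise as $a$ and $a+rv$, with $r\ge0$ and $|v|=1$. Then
\begin{equation}\label{blow}
\dot r=Qr,\qquad\dot v=\bar Dv-Qv,\qquad\text{where}\quad\bar D=\int_0^1DF(a+\theta rv)\,d\theta,\quad Q=\langle v,\bar Dv\rangle .
\end{equation}
Equations \eqref{lim} and \eqref{blow} define a diffusion on $\mathcal M=\C^n\times[0,\infty)\times\mathbb S^{2n-1}$, which we call the pair process. It preserves both $\{r>0\}$ and $\{r=0\}$, and on the second set $v$ is the direction of a tangent vector. Studying two-point motions through this boundary goes back to Baxendale and Stroock \cite{BS}.

\begin{prop}\label{p:lim}
The pair process has exactly one invariant probability $\nu_0$ on $\{r=0\}$, and $\int Q\,d\nu_0=\Lambda$. It has at most one invariant probability $\nu_1$ on $\{r>0\}$, and none if $\Lambda<0$. If $\nu_1$ exists, it has a density and full support, and
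\[
\int Q\,d\nu_1=\int\frac Q{1+r^2}\,d\nu_1=0 .
\]
\end{prop}

The link with annealing is made through the empirical law of the rescaled errors,
\[
\Pi_t=\frac1{S_t}\int_0^tT_s\,\boldsymbol\delta_{T_s^{-1/2}(\ell(X_s,Y_s),\,\ell(\tilde X_s,\tilde Y_s))}\,ds .
\]
Let $\mathcal C=\{(x,y,z):|z|\le|(x,y)|\}$.

\begin{prop}\label{p:avg}
For a large enough deterministic time $t_1$, consider either of the following cases:
\begin{enumerate}[label=(\Alph*)]
\item $\Delta_t=\tilde\zeta_t-\zeta_t$;
\item $\Delta_t=J_tJ_{t_1}^{-1}e$ for a fixed $e\in\mathcal C\setminus\{0\}$, and $\tilde\zeta$ is replaced by $\zeta$.
\end{enumerate}
Almost surely on the event that $\zeta$ and $\tilde\zeta$ settle, every sequence of times tending to infinity has a subsequence along which, for some invariant probability $\nu$ of the pair process,
\[
\Pi_t\to\text{law of }(a,a+rv)\text{ under }\nu,\qquad S_t^{-1}\ln|\Delta_t|\to\int Q\,d\nu .
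\]
In case (A), $\int Q(1+r^2)^{-1}d\nu\le0$. In case (B), $\nu(r=0)=1$.
\end{prop}

We can now state the main result.

\begin{theorem}\label{main}
Almost surely on the event that $\zeta$ settles,
\begin{equation}\label{jac}
\lim_{t\to\infty}S_t^{-1}\ln|J_t|=\Lambda .
\end{equation}
Almost surely on the event that both runs settle, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\lim_{t\to\infty}S_t^{-1}\ln|\tilde\zeta_t-\zeta_t|=\min(\Lambda,0)$. In particular $\tilde\zeta_t-\zeta_t\to0$ if $\Lambda<0$.
\item If $\Lambda>0$, then $\Pi_t$ converges weakly to a probability measure $\pi_2$ on $\C^n\times\C^n$ that depends only on $(\omega,\gamma,b)$. It has a density, full support and both marginals equal to $\pi$.
\item If $\Lambda>0$ and $T_t=E/\ln t$ for large $t$, then $\limsup_{t\to\infty}|\tilde X_t-X_t|\ge c$ for a deterministic constant $c>0$.
\end{enumerate}
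\end{theorem}

\begin{proof}
In case (B) of Proposition \ref{p:avg}, every limit $\nu$ equals $\nu_0$, so $S_t^{-1}\ln|\Delta_t|\to\Lambda$. Since $\mathcal C$ contains a basis of $\R^{2n+m}$, this gives \eqref{jac}.

In case (A), Proposition \ref{p:lim} gives $\nu=\theta\nu_0+(1-\theta)\nu_1$ with $\theta\in[0,1]$, where $\theta=1$ if $\nu_1$ does not exist. Along the subsequence,
\[
S_t^{-1}\ln|\Delta_t|\to\theta\Lambda=\int\frac Q{1+r^2}\,d\nu\le0 .
\]
If $\Lambda<0$, then $\theta=1$. If $\Lambda>0$, the inequality forces $\theta=0$. In all cases $\theta\Lambda=\min(\Lambda,0)$, which proves (i). When $\Lambda>0$ we have also shown that $\nu_1$ exists, provided the event in question is not null, and that every limit equals $\nu_1$. This proves (ii). Part (iii) is deduced from (ii) in Section \ref{sec:macro}.
\end{proof}

It remains to determine the sign of $\Lambda$. For $a\in\C^n$ with nonzero coordinates, let $\mathcal L(a)$ be the top Lyapunov exponent of the linear system
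\begin{equation}\label{nil}
dw=bu\,ds,\qquad du_j=2\sigma_j|a_j|\,w_j\,d\beta_j
\end{equation}
on $\R^n\times\R^n$, where the $\beta_j$ are independent real Brownian motions.

\begin{theorem}\label{sign}
We have
\begin{equation}\label{upper}
\Lambda(\gamma,b)\le-\frac12\min_j\gamma_j+\sum_{j,k}\frac{|b_{jk}|}{\sqrt{\omega_j\omega_k}}
\end{equation}
and
\begin{equation}\label{weak}
\lim_{\kappa\downarrow0}\kappa^{-1/3}\Lambda(\kappa\gamma,b)=\int\mathcal L\,d\pi\in(0,\infty).
\end{equation}
\end{theorem}

\section{Examples and tuning}\label{sec:ex}
\subsection{The strength of the coupling}
The matrices $A$ and $\lambda$ enter $\Lambda$ only through $\gamma$. In the parametrisation $A=\mu A_1$, $\lambda=\bar\lambda\lambda_1$ of \cite{CKP}, with $A_1$ and $\lambda_1$ fixed, $\gamma$ is proportional to $\bar\lambda^2/\mu$. This is the ratio used for tuning there. Runs that settle merge when it is large and fail to merge when it is small.

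For $n=1$ the twist is given by the classical formula
\[
b=\frac{U''''(0)}{8\omega^2}-\frac{5\,U'''(0)^2}{24\,\omega^4},
\]
and the conditions on $\omega$ and $b$ reduce to $b\ne0$. By \eqref{upper}, the runs merge if $\gamma>2|b|/\omega$. The system $dw=u\,ds$, $du=w\,d\beta$ has exponent $\pi\,2^{-1/3}3^{-1/6}\Gamma(1/3)^{-2}$, a result of Ariaratnam and Xie quoted in \cite[Section 3.2]{Bax}. By scaling, \eqref{weak} becomes
\[
\Lambda\sim\frac{\pi}{3^{7/6}\,\Gamma(1/3)}\Big(\frac{b^2\gamma}{\omega^2}\Big)^{1/3}\qquad\text{as }\gamma\downarrow0 .
\]

\subsection{Nearly quadratic losses}
\begin{corollary}\label{convex}
For every $n$, $A$, $\lambda$ and $\varepsilon>0$ there is a loss satisfying Assumptions \ref{a1} and \ref{a2}, with $I\le D^2U\le(1+\varepsilon)I$ everywhere, for which $\Lambda>0$. For this loss and any schedule equal to $E/\ln t$ for large $t$, almost surely
\[
|J_t|=\exp\big((\Lambda+o(1))Et/\ln t\big)\qquad\text{and}\qquad\limsup_{t\to\infty}|\tilde X_t-X_t|>0 .
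\]
\end{corollary}

\begin{proof}
Choose nonresonant frequencies with $1<\omega_j^2<1+\varepsilon$. Let $U_0=\frac12|\Omega x|^2+\chi(x)\sum c_{jk}x_j^2x_k^2$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. By Remark \ref{generic}, a suitable small $c$ gives the Hessian bounds and a twist matrix $b$ satisfying Assumption \ref{a2}. The loss $U(x)=K^{-1}U_0(\sqrt Kx)$ obeys the same Hessian bounds and has twist matrix $Kb$. A time change in \eqref{lim} gives
\begin{equation}\label{scal}
\Lambda(\gamma,Kb)=K\Lambda(\gamma/K,b),
\end{equation}
which is positive for large $K$ by \eqref{weak}. Now apply Proposition \ref{p:settle}(i) and Theorem \ref{main}.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Notation and preliminaries}
We often write $T$ for $T_t$, and we put $\xi=\zeta/\sqrt T$. The generator of \eqref{gl} is $L_t$. Constants $c,C>0$ do not depend on time and may change from line to line. We first fix a small radius $\rho$ and then a large time $t_1$, and work with $t\ge t_1$. In particular $|\dot T|\le T^2$. The function $\chi:\R^{2n+m}\to[0,1]$ is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$.

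Since $\frac d{dt}\ln T=o(T)$ and $T\to0$, we have $S_t\to\infty$ and $\ln T_t=o(S_t)$. We use repeatedly that a continuous local martingale $M$ satisfies $M_t=o(S_t)$ almost surely on $\{\langle M\rangle_t=O(S_t)\}$.

The auxiliary variable is removed by a change of variables of the type used for white noise limits \cite{OP}. Put
\[
\eta=(q,p),\qquad q=x-T^2\lambda^\top A^{-2}z,\qquad p=y+T\lambda^\top A^{-1}z .
\]
Along a run,
\begin{align*}
dq&=(p+T^2\lambda^\top A^{-2}\lambda y-2T\dot T\lambda^\top A^{-2}z)\,dt-T^2\lambda^\top A^{-2}\Sigma\,dW,\\
dp&=(-\nabla U(x)-TGy+\dot T\lambda^\top A^{-1}z)\,dt+T\lambda^\top A^{-1}\Sigma\,dW .
\end{align*}
Thus, with $\Sigma_0=(0,\lambda^\top A^{-1}\Sigma)$ and a constant matrix $\Sigma_1$,
\begin{equation}\label{eta}
d\eta=\big[(p,-\nabla U(q))-T(0,Gp)+\mathcal E(t,\zeta)\big]dt+(T\Sigma_0+T^2\Sigma_1)\,dW,
\end{equation}
where $|\mathcal E|\le CT^2|\zeta|$ everywhere and $|D_\zeta\mathcal E|\le CT^2$ on the unit ball. The noise acting on $p$ has covariance
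\begin{equation}\label{cov}
(\lambda^\top A^{-1}\Sigma)(\lambda^\top A^{-1}\Sigma)^\top=G+G^\top,
\end{equation}
which is positive definite.

\subsection{An invariant cone}
In both cases of Proposition \ref{p:avg}, $\Delta=(\Delta^x,\Delta^y,\Delta^z)$ solves
\begin{equation}\label{lin}
\dot\Delta^x=\Delta^y,\qquad\dot\Delta^y=-H_t\Delta^x+\lambda^\top\Delta^z,\qquad\dot\Delta^z=-\lambda\Delta^y-T^{-1}A\Delta^z,
\end{equation}
where $H_t=\int_0^1D^2U(X_t+\theta(\tilde X_t-X_t))\,d\theta$ is bounded.

\begin{lemma}\label{cone}
In both cases there is an almost surely finite stopping time $t_*\ge t_1$ such that $\Delta_t\in\mathcal C\setminus\{0\}$ for all $t\ge t_*$.
\end{lemma}

\begin{proof}
When $|\Delta^z|\ge|(\Delta^x,\Delta^y)|$ and $t\geq t_1$, the derivatives of $|\Delta^z|^2$ and of $|\Delta^z|^2-|(\Delta^x,\Delta^y)|^2$ are both at most $-A_c|\Delta^z|^2/T$. Hence a nonzero solution of \eqref{lin} that enters $\mathcal C$ stays there, and then the first two equations give $|\Delta_t|\ge ce^{-Ct}$ with $c>0$ depending on the solution. A solution that never enters $\mathcal C$ decays faster than every exponential. This proves the lemma in case (B).

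For case (A), fix $W$ and $\zeta_0$, and consider all runs whose difference from $\zeta$ decays faster than every exponential. The difference of two distinct such runs decays in the same way, so it lies outside $\mathcal C$ at time $t_1$. Their positions at time $t_1$ therefore lie on the graph of a Lipschitz function of $z$, which is a Lebesgue null set. The flow from time $0$ to $t_1$ is a diffeomorphism, so their initial conditions form a null set too. By Assumption \ref{a4}, $\tilde\zeta_0$ almost surely avoids it.
\end{proof}

\subsection{Lyapunov function}
We need moments at the scale $|\zeta|\approx\sqrt T$. The function below adds a cross term to the energy, as in \cite{CKP}, but uses $p$ in place of $y$.

\begin{lemma}\label{mom}
For every $k\in\mathbb N$, almost surely on the event that $\zeta$ settles,
\[
\int_{t_1}^tT_s|\xi_s|^{2k}\one_{\{|\zeta_s|<\rho\}}\,ds=O(S_t).
\]
Under the hypothesis of Proposition \ref{p:settle}(i), this holds almost surely and without the indicator.
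\end{lemma}

\begin{proof}
For $|\zeta|\le2\rho$ we have $x\cdot\nabla U\ge c|x|^2$ and $U\ge c|x|^2$. Let
\[
V=U(x)+\tfrac12|p|^2+\kappa_1Tx\cdot p+\tfrac12\kappa_2T^2|z|^2 .
\]
The equation for $p$ gives
\[
(\partial_t+L_t)V=-T\big(y\cdot Gy-\kappa_1|y|^2+\kappa_1x\cdot\nabla U+\nabla U\cdot\lambda^\top A^{-1}z+\kappa_2z\cdot Az\big)+O(T^2)(1+|\zeta|^2).
\]
Choose $\kappa_1>0$ small, then $\kappa_2$ large, then $t_1$ large. For $|\zeta|\le2\rho$ we obtain
\[
(\partial_t+L_t)V\le-cT|\zeta|^2+CT^2,\qquad c|(x,y)|^2\le V\le C|\zeta|^2,\qquad|\nabla_zV|^2\le CT^2V .
\]
It follows that $(\partial_t+L_t)(V/T)^k\le-cT(V/T)^k+CT$. With $w=z/\sqrt T$, equation \eqref{gl3} gives
\[
(\partial_t+L_t)(T^2|w|^{2k})\le-cT|w|^{2k}+CT+CT^2|\xi|^{2k}.
\]
So for large $t$, the function $V_k=(V/T)^k+T^2|w|^{2k}$ satisfies
\begin{equation}\label{Vk}
(\partial_t+L_t)V_k\le-cT|\xi|^{2k}+CT,\qquad|\nabla_zV_k|^2\le CT(1+|\xi|^{4k}).
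\end{equation}
The claim is unaffected by increasing $t_1$, so we may assume that \eqref{Vk} holds from $t_1$ on for both $k$ and $2k$.

Apply It\^o's formula to $\chi(\zeta/\rho)V_k\ge0$ and call its martingale part $M^k$. When $|\zeta|\ge\rho$, its drift and the rate of $\langle M^k\rangle$ are at most $CT^{-l}$ for some $l$, which we choose to work for $2k$ as well. With $I_t=\int_{t_1}^tT_s^{-l}\one_{\{|\zeta_s|\ge\rho\}}ds$, we get
\begin{equation}\label{momineq}
c\int_{t_1}^tT_s|\xi_s|^{2k}\one_{\{|\zeta_s|<\rho\}}\,ds\le C(1+S_t+I_t)+M^k_t .
\end{equation}
For $j\in\mathbb N$ let $\tau_j$ be the first time at which $I_t\ge j+S_t$. Take expectations at $t\wedge\tau_j$ in \eqref{momineq} with $2k$ in place of $k$. Together with \eqref{Vk}, this gives $\E\langle M^k\rangle_{t\wedge\tau_j}\le C(1+j+S_t)$. Doob's inequality at the times when $S_t=2^i$ and the Borel--Cantelli lemma give $M^k_{t\wedge\tau_j}=o(S_t)$ almost surely. If $\zeta$ settles, then $\tau_j=\infty$ for some $j$, and \eqref{momineq} proves the claim.

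Under the hypothesis of Proposition \ref{p:settle}(i), \eqref{Vk} holds on the whole space. After conditioning on $\zeta_{t_1}$, the same argument applies with no cutoff and with $I_t=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:settle}]
The first assertion holds because $S_t\to\infty$. Case (i) follows from Lemma \ref{mom} and the inequality $T^{-k}\one_{\{|\zeta|\ge\rho\}}\le\rho^{-2k-4}T^2|\xi|^{2k+4}$, which is valid for every $\rho>0$.

In case (ii), Laplace's method gives $\mu_T(|\zeta|\ge\rho)\le Ce^{-c/T}$ for every $\rho>0$. By Pinsker's inequality, $\Prob(|\zeta_t|\ge\rho)\le Ct^{-2\varepsilon}$ for some $\varepsilon\in(0,1)$ and large $t$. So $\int_1^\infty t^{\varepsilon-1}T_t^{-k}\one_{\{|\zeta_t|\ge\rho\}}dt$ has finite expectation. The integral in \eqref{settle} is therefore almost surely $O(t^{1-\varepsilon})$, whereas $S_t\sim Et/\ln t$.
\end{proof}

\subsection{The limiting equation}
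\begin{proof}[Proof of Proposition \ref{p:lim}]
Under any invariant probability, both $a$ and $a+rv$ have law $\pi$. Since $|Q|\le C(1+|a|^2+r^2)$, the function $Q$ is integrable. An invariant probability on $\{r=0\}$ exists by the Krylov--Bogoliubov argument, because the sphere is compact.

\emph{Step 1: the matrices $DN(a)$ generate the Lie algebra $\mathfrak{sp}(2n,\R)$.} We have
\begin{equation}\label{DN}
(DN(a)v)_j=-iv_j\sum_kb_{jk}|a_k|^2-2ia_j\sum_kb_{jk}\operatorname{Re}(\bar a_kv_k).
\end{equation}
This is the Hamiltonian field $-i\,\partial h_a/\partial\bar v_j$ of the quadratic form
\[
h_a(v)=\sum_{j,k}b_{jk}\big(|a_k|^2|v_j|^2+2\operatorname{Re}(\bar a_jv_j)\operatorname{Re}(\bar a_kv_k)\big).
\]
For $n=1$, the forms $h_1$, $h_i$ and $h_{1+i}$ span all quadratic forms. For $n\ge2$ and $j\ne k$ with $b_{jk}\ne0$, polarisation in $a$ shows that the span of the $h_a$ contains all products $l(v_j)l'(v_k)$ of real linear forms. Let $l'$ and $l''$ be canonically conjugate. The Poisson bracket of $l(v_j)l'(v_k)$ with $l(v_j)l''(v_k)$ is $\pm l(v_j)^2$. Its bracket with $l''(v_k)l'''(v_{k'})$, for $k'\notin\{j,k\}$, is $\pm l(v_j)l'''(v_{k'})$. Since the graph is connected, all quadratic forms are generated.

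\emph{Step 2: the closed semigroup $\mathcal S\subset\mathrm{Sp}(2n,\R)$ generated by the $e^{\tau DN(a)}$, $\tau\ge0$, is the whole group.} By Trotter's formula, the matrices $M$ with $e^{\tau M}\in\mathcal S$ for all $\tau\ge0$ form a convex cone. Let $M_a$ be the sum of $DN(i^{k_1}a_1,\dots,i^{k_n}a_n)$ over $k\in\{0,1,2,3\}^n$. By \eqref{DN}, $M_a$ multiplies each $v_j$ by an imaginary number. So the closure of $\{e^{\tau M_a}:\tau\ge0\}$ is a compact group, and $-M_a$ belongs to the cone. Adding the terms with $k\ne0$ shows that $-DN(a)$ does too. Hence $\mathcal S$ is a closed group, and Step 1 identifies it.

\emph{Step 3: uniqueness and support.} Consider the process $(a,\delta)$ on $\C^n\times(\C^n\setminus\{0\})$, where $\dot\delta=F(a+\delta)-F(a)$ or $\dot\delta=DF(a)\delta$. The first is the pair process on $\{r>0\}$, and the second projects onto the pair process on $\{r=0\}$.

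The noise fields span the $a$-directions. Bracketing the drift twice with a constant field $a'$ in these directions gives, in both cases, the field $(D^2N(a)[a',a'],\,2DN(a')\delta)$. The group $\mathrm{Sp}(2n,\R)$ is transitive on nonzero vectors. So by Step 1, the noise fields and the iterated brackets of these fields span every tangent space. By H\"ormander's theorem in the form given in \cite{IK}, the transition probabilities have smooth densities. As there is no explosion, the processes are strong Feller.

In the associated control system, $a$ can follow any smooth path. It can be moved to any point so quickly that $\delta$ changes arbitrarily little. Holding it at $Ka'$ for a time $\tau/K^2$ maps $\delta$ to $e^{\tau DN(a')}\delta+o(1)$ as $K\to\infty$. By Step 2, every open set can be reached from every point. By the support theorem \cite{SV}, invariant probabilities have full support. The same conclusions pass to the projection on $\{r=0\}$. Distinct ergodic measures of a strong Feller process have disjoint supports, so each of $\{r=0\}$ and $\{r>0\}$ carries at most one invariant probability. It is ergodic and has a density.

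\emph{Step 4: the integrals.} For $\nu_0$-almost every $(a,v)$, the ergodic theorem gives $s^{-1}\ln|\mathcal J_sv|\to\int Q\,d\nu_0$ almost surely. Since $\nu_0$ has a density, for $\pi$-almost every $a$ these $v$ include a basis. Hence $\int Q\,d\nu_0=\Lambda$. On $\{r>0\}$, the functions $Q$ and $Q/(1+r^2)$ are the time derivatives of $\ln r$ and $\frac12\ln(r^2/(1+r^2))$. Under $\nu_1$ these two processes are stationary, so after division by $s$ they tend to $0$ in probability. By the ergodic theorem both integrals vanish.

\emph{Step 5: the case $\Lambda<0$.} Choose $\tau$ with $\E\ln(2|\mathcal J_\tau|)<0$. Let $a$ be stationary, let $\mathcal J^{(k)}$ be the linearised flow over $[k\tau,(k+1)\tau]$, and put $\Upsilon_k=C\int_{k\tau}^{(k+1)\tau}(1+|a_s|^2)\,ds$ with $C$ large. While $|\delta|\le1$, the difference $\delta$ of two solutions satisfies
\[
|\dot\delta|\le C(1+|a|^2)|\delta|,\qquad|\dot\delta-DF(a)\delta|\le C(1+|a|^2)|\delta|^2 .
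\]
Also $|\mathcal J^{(k)}|\ge e^{-\Upsilon_k}$. So if $|\delta_{k\tau}|\le e^{-3\Upsilon_k}$, Gr\"onwall's inequality gives
\[
|\delta_{(k+1)\tau}|\le|\mathcal J^{(k)}||\delta_{k\tau}|+e^{2\Upsilon_k}|\delta_{k\tau}|^2\le2|\mathcal J^{(k)}||\delta_{k\tau}| .
\]
By the ergodic theorem, $\prod_{i<k}2|\mathcal J^{(i)}|$ decays exponentially and $\Upsilon_k=o(k)$. By induction, $\delta_{k\tau}\to0$ whenever $|\delta_0|$ is below an almost surely positive random threshold. The function $(a,\delta)\mapsto\Prob_{a,\delta}(\delta_{k\tau}\to0)$ is therefore positive at some point with $\delta\neq0$. By the Markov and strong Feller properties it is continuous. If $\nu_1$ existed, its full support would give $r_{k\tau}\to0$ with positive probability in the stationary regime. This is impossible for a stationary sequence of positive random variables.
\end{proof}

\subsection{Normal form and averaging}
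Let $\hat G$ be the real linear map on $\C^n$ defined by $\hat G\ell(q,p)=\ell(0,Gp)$. Put $F_0=N-\hat G$, $\hat\Sigma=\ell\Sigma_0$ and $\varepsilon_t=\sqrt T+|\dot T|/T^2$, so that $\varepsilon_t\to0$. Define
\[
\Psi_t(\zeta)=\ell(x,y)+\chi(\zeta/\rho)\big(\Phi(\eta)-\ell(x,y)\big),\qquad\alpha_t=T_t^{-1/2}\Psi_t(\zeta_t).
\]

\begin{lemma}\label{nf}
For $\rho$ small and $t_1$ large, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|\Psi_t(\zeta)-\ell(x,y)|\le C(|\zeta|^2+T|\zeta|)$. For all $\zeta$ and all $\Delta\in\mathcal C$, both $|D\Psi_t(\zeta)\Delta|$ and $|\Psi_t(\zeta+\Delta)-\Psi_t(\zeta)|$ lie between $c|\Delta|$ and $C|\Delta|$.
\item $d\alpha=\mathsf b(t,\xi)\,dt+\mathsf s(t,\xi)\,dW$, where the global Lipschitz constants of $\mathsf b$ and $\mathsf s$ in $\xi$, and their norms for $|\zeta|\le2\rho$, are at most $CT^{-2}$.
\item For $|\zeta|<\rho$ we have $\mathsf b=-i\Omega\alpha+T(F_0(\alpha)+g)$ and $\mathsf s=\sqrt T(\hat\Sigma+h)$, with
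\[
|g|+|h|+|D_\xi g|+|D_\xi h|\le C\varepsilon_t(1+|\xi|)^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Near $0$, the function $\Phi(\eta)-\ell(x,y)$ is $O(|\zeta|^2+T|\zeta|)$ and has derivative $O(|\zeta|+T)$. So $\Psi_t-\ell$ has Lipschitz constant at most $C(\rho+T)$, with $C$ independent of $\rho$. This gives (a). Part (b) follows from It\^o's formula, since $\Psi_t$ is linear for $|\zeta|\ge2\rho$ and the drift of \eqref{gl} has Lipschitz constant at most $C/T$.

For (c), It\^o's formula together with \eqref{birk} and \eqref{eta} gives
\[
d\Phi(\eta)=\big(-i\Omega\Phi+N(\Phi)-T\hat G\Phi+\mathcal E_1\big)dt+(T\hat\Sigma+\mathcal E_2)\,dW .
\]
Here $\mathcal E_1$ is the sum of the remainder in \eqref{birk}, the term $T(\hat G\Phi-D\Phi\,(0,Gp))$, the term $D\Phi\,\mathcal E$ and the It\^o correction. Therefore
\begin{align*}
|\mathcal E_1|&\le C(|\zeta|^4+T|\zeta|^2+T^2),&|D_\zeta\mathcal E_1|&\le C(|\zeta|^3+T|\zeta|+T^2),\\
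|\mathcal E_2|&\le C(T|\zeta|+T^2),&|D_\zeta\mathcal E_2|&\le CT .
\end{align*}
Since $N$ is cubic, $g=T^{-3/2}\mathcal E_1-\dot T\alpha/(2T^2)$ and $h=\mathcal E_2/T$. Substituting $\zeta=\sqrt T\xi$ gives the bounds.
\end{proof}

The next argument combines averaging over a fast rotation, as in \cite{HK}, with the use of occupation measures in stochastic persistence \cite{Ben}. The derivative bounds in Lemma \ref{nf} make every error in the difference of the runs proportional to that difference. This is why the argument stays valid however close the runs become.

\begin{proof}[Proof of Proposition \ref{p:avg}]
We work after the time $t_*$ of Lemma \ref{cone}, on the event that the runs settle. In case (A) let $\delta=\tilde\alpha-\alpha$ and $r=|\delta|$. In case (B) let $\delta=T^{-1/2}D\Psi_t(\zeta)\Delta$ and $r=0$. By Lemma \ref{nf}(a), $|\delta|$ is comparable to $|\Delta|/\sqrt T$. Put $v=\delta/|\delta|$ and $\Theta=(\alpha,r,v)\in\mathcal M$, so that $\tilde\alpha=\alpha+rv$.

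Call a time good if $|\zeta|<\rho$ and $|\tilde\zeta|<\rho$, and bad otherwise. Put $\Xi=1+|\xi|+|\tilde\xi|$. Let $\mathcal K$ be the generator of the pair process. Let $\mathcal K_0$, $\bar D_0$ and $Q_0$ be defined like $\mathcal K$, $\bar D$ and $Q$, with \eqref{lim} replaced by $da=F_0(a)\,ds+\hat\Sigma\,dW$. Let $\mathcal R$ be the generator of the rotation $(a,r,v)\mapsto(e^{-i\Omega s}a,r,e^{-i\Omega s}v)$.

\emph{Step 1: the equation for $\delta$.} The drift and diffusion coefficients of $\delta$ are the increments of $\mathsf b$ and $\mathsf s$ between $\xi$ and $\tilde\xi$ in case (A). In case (B) they are the derivatives of $\mathsf b$ and $\mathsf s$ in the direction $\Delta/\sqrt T$. By Lemma \ref{nf} they are always at most $CT^{-2}|\delta|$, and at good times
\begin{equation}\label{delta}
d\delta=(-i\Omega+T\bar D_0(\Theta))\delta\,dt+|\delta|\,O(T\varepsilon_t\Xi^4)\,dt+|\delta|\,O(\sqrt T\varepsilon_t\Xi^4)\,dW .
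\end{equation}

\emph{Step 2: compactness.} Let
\[
\nu^t=S_t^{-1}\int_{t_*}^tT_s\one_{\{s\text{ good}\}}\,\boldsymbol\delta_{\Theta_s}\,ds .
\]
By \eqref{settle} its mass tends to $1$. By Lemma \ref{mom} all its moments stay bounded. So every sequence of times has a subsequence along which $\nu^t$ converges to a probability $\nu$, together with the integrals of all continuous functions of polynomial growth. At good times $|\alpha-T^{-1/2}\ell(X,Y)|\le C\sqrt T\,\Xi^2$, and likewise for $\tilde\alpha$. Hence $\Pi_t$ converges to the law of $(a,a+rv)$ under $\nu$. In case (B), $\nu(r=0)=1$ by construction.

\emph{Step 3: invariance.} For $f\in C_c^\infty(\mathcal M)$, consider the bounded process $f_t=\chi(\zeta_t/\rho)\chi(\tilde\zeta_t/\rho)f(\Theta_t)$. By Lemma \ref{nf}(c) and \eqref{delta}, at good times its drift is
\[
\mathcal Rf(\Theta)+T\mathcal K_0f(\Theta)+O(T\varepsilon_t\Xi^8)
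\]
and its quadratic variation has rate $O(T\Xi^8)$. At bad times both are bounded by a constant times a power of $1/T$. By \eqref{settle} and Lemma \ref{mom}, the bad times, the error term and the martingale part all contribute $o(S_t)$. Applying It\^o's formula to $T_tf_t$ and to $f_t$ therefore gives
\[
\int\mathcal Rf\,d\nu=0\quad\text{for all }f,\qquad\int\mathcal K_0f\,d\nu=0\quad\text{whenever }\mathcal Rf=0 .
\]
It is enough to check these identities on countable dense families, so a single null set is discarded.

By the first identity, $\nu$ is invariant under the compact group $\mathbb T$ obtained as the closure of $\{e^{-i\Omega s}\}$. Apply the second identity to $\int_{\mathbb T}f\circ\mathsf g\,d\mathsf g$. This gives $\int\bar{\mathcal K}f\,d\nu=0$, where
\[
\bar{\mathcal K}f=\int_{\mathbb T}\big(\mathcal K_0(f\circ\mathsf g)\big)\circ\mathsf g^{-1}\,d\mathsf g .
\]
The operator $\mathcal K_0$ depends linearly on the drift $F_0$ and on the noise covariance, so $\bar{\mathcal K}$ is found by averaging these two objects over $\mathbb T$. The field $N$ commutes with $\mathbb T$. Next,
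\[
(\hat Ga)_j=\frac12\sum_kG_{jk}\sqrt{\omega_k/\omega_j}\,(a_k-\bar a_k).
\]
As the frequencies are positive and distinct, this averages to $\gamma_ja_j/2$. For the same reason the averaged noise has independent, rotation invariant coordinates. By \eqref{cov}, the $j$th has total variance $\gamma_j/\omega_j=2\sigma_j^2$. Thus $\bar{\mathcal K}=\mathcal K$.

The martingale problem for $\mathcal K$ is well posed, since the coefficients are smooth and there is no explosion. In this situation Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} states that a probability $\nu$ with $\int\mathcal Kf\,d\nu=0$ for all $f\in C_c^\infty(\mathcal M)$ is invariant.

\emph{Step 4: growth.} For $\iota\in\{0,1\}$, Step 1 and the same error estimates give
\begin{equation}\label{log}
\tfrac12\ln(\iota+|\delta_t|^2)=\int_{t_*}^tT_s\one_{\{s\text{ good}\}}\,Q_0(\Theta_s)\frac{|\delta_s|^2}{\iota+|\delta_s|^2}\,ds+o(S_t).
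\end{equation}
No cutoff is needed here, because the bounds in Step 1 at bad times are global. The average of $Q_0$ over $\mathbb T$ is $Q$, and $\ln|\Delta_t|=\ln|\delta_t|+o(S_t)$. So the case $\iota=0$ gives $S_t^{-1}\ln|\Delta_t|\to\int Q\,d\nu$. In case (A), subtract \eqref{log} with $\iota=1$ from \eqref{log} with $\iota=0$. The left side is negative, and we obtain $\int Q(1+r^2)^{-1}d\nu\le0$.
\end{proof}

\subsection{Separation to a distance of order one}\label{sec:macro}
Let $\mathcal H=U(q)+|p|^2/2$, which is comparable to $|\eta|^2$ for $|\eta|\le\rho$, and define $\tilde{\mathcal H}$ likewise for the second run. We show that the common noise can raise
\[
\mathcal G=\mathcal H-2\tilde{\mathcal H}
\]
by $T$ with a probability bounded below. Repeating this about $1/T$ times costs only a power of $t$ under logarithmic cooling.

\begin{lemma}\label{step}
There are $p_0,\varepsilon_0\in(0,1)$ and $C_1>0$ with the following property. Start the two runs at a time $t\ge1/\varepsilon_0$ from states such that
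\[
|Z_t|,|\tilde Z_t|\le1,\qquad T_t/\varepsilon_0\le R^2:=|\eta_t|^2+|\tilde\eta_t|^2\le\varepsilon_0 .
\]
Then, with probability at least $p_0$, all of the following hold at time $t+R^{-2}$: $|Z|,|\tilde Z|\le1$; $|\eta|,|\tilde\eta|\le\rho$; $\mathcal G$ has increased by at least $T_t$; and $\mathcal H+\tilde{\mathcal H}$ has increased by at most $C_1T_t$.
\end{lemma}

\begin{proof}
Consider any sequence of initial data with $|Z_t|,|\tilde Z_t|\le1$, $t\to\infty$, $R\to0$ and $T_t/R^2\to0$. It suffices to find $p_0$ and $C_1$, independent of the sequence, such that the probability has lower limit at least $2p_0$. Passing to a subsequence, we may assume that $(\Phi(\eta_t),\Phi(\tilde\eta_t))/R$ converges. The limit lies in a fixed compact set not containing the origin. On $[t,t+R^{-2}]$ the temperature is $(1+o(1))T$, where $T=T_t$.

Stop the runs when $|\eta|$ or $|\tilde\eta|$ reaches $C_0R$, where $C_0$ is a large constant. Until then $L_{t'}|z|^2\le-c|z|^2/T+C$. Hence
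\begin{equation}\label{zmom}
\E\big[|Z_{t'}|^2;\ \text{not stopped by time }t'\big]\le e^{-c(t'-t)/T}+CT,
\end{equation}
and the same holds for $\tilde Z$. For $s\in[0,1]$ put $\hat a(s)=R^{-1}e^{i\Omega s/R^2}\Phi(\eta_{t+s/R^2})$. By \eqref{birk} and \eqref{eta}, before the stopping time,
\[
d\hat a=N(\hat a)\,ds+O\big(R+T/R^2+T^2(1+|Z|)/R^3\big)\,ds+O(T/R^2)\,d\hat W
\]
for a Brownian motion $\hat W$. By \eqref{zmom} and Gr\"onwall's inequality, $\hat a$ converges uniformly in probability to a solution $a(s)$ of $\dot a=N(a)$. The second run gives a solution $\tilde a(s)$ in the same way. This equation preserves $|a|$, so for large $C_0$ the probability of stopping tends to $0$. By \eqref{zmom}, the first two requirements hold with probability tending to $1$.

By \eqref{eta} and \eqref{zmom}, the increment of $\mathcal H/T$ over the interval is
\[
-\int p\cdot Gp\,dt'+\int p\cdot\lambda^\top A^{-1}\Sigma\,dW+o(1)
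\]
in probability, and likewise for $\tilde{\mathcal H}/T$. Up to the stopping time, the first integral and the quadratic variation of the second are bounded by a constant. By \eqref{cov}, the resulting martingale for $\mathcal G/T$ has quadratic variation $2\int(p-2\tilde p)\cdot G(p-2\tilde p)\,dt'$. Now $p_j=R\sqrt{2\omega_j}\operatorname{Im}(e^{-i\omega_js/R^2}a_j(s))+o(R)$. By the Riemann--Lebesgue lemma, this quadratic variation converges in probability to the deterministic number
\[
\varsigma^2=2\int_0^1\sum_j\gamma_j\omega_j|a_j(s)-2\tilde a_j(s)|^2\,ds .
\]

Suppose that $\varsigma=0$. Then $a\equiv2\tilde a\ne0$, and differentiation gives $N(a)=2N(a/2)=N(a)/4$. So $N(a)=0$, which means that the nonzero numbers $|a_j|^2$ form a null vector of a principal submatrix of $b$. This contradicts Assumption \ref{a2}. By compactness, $\varsigma\ge c>0$ independently of the sequence.

By the central limit theorem for continuous martingales, the martingale part of the increment of $\mathcal G/T$ converges in law to a centred Gaussian of variance $\varsigma^2$. The increment therefore exceeds $1$ with lower limiting probability at least $3p_0$, for a fixed $p_0>0$. By Chebyshev's inequality, we can choose $C_1$ so that the last requirement fails with upper limiting probability at most $p_0$.
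\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Fix $M>1$ so large that $\mathcal G\ge MT$ and $|\eta|,|\tilde\eta|\le\rho$ imply $|\eta|^2+|\tilde\eta|^2\ge T/\varepsilon_0$. Call a time $t$ favourable if
\[
|Z_t|,|\tilde Z_t|\le1,\qquad|\eta_t|,|\tilde\eta_t|\le\rho,\qquad\mathcal G_t\ge MT_t,\qquad\mathcal H_t+\tilde{\mathcal H}_t\le3MT_t .
\]
Starting from a large favourable time $t$, with $T=T_t$, apply Lemma \ref{step} up to $\lceil h/T\rceil$ times in succession, where $h>0$ is a small constant. Stop at the first failure. After $k$ successes,
\[
\mathcal G\ge(M+k/2)T,\qquad\mathcal H+\tilde{\mathcal H}\le(3M+C_1k)T .
\]
Indeed, each step lasts at most $\varepsilon_0/T$, so the whole trial lasts at most $T^{-2}$ and the temperature stays in $[T/2,T]$. For small $h$, these two bounds also preserve the hypotheses of the lemma. By the strong Markov property, all the steps succeed with conditional probability at least
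\[
p_0^{1+h/T}=p_0\,t^{-h\ln(1/p_0)/E}\ge p_0\,t^{-1/2},
\]
after decreasing $h$ if necessary. A successful trial ends with $\mathcal H-\tilde{\mathcal H}\ge\mathcal G\ge h/2$.

Let $\tau_1$ be the first favourable time after a large fixed time, and let $\tau_{i+1}$ be the first favourable time from $\tau_i+T_{\tau_i}^{-2}$ on. When $\xi$ is bounded, $\mathcal H/T=\sum_j\omega_j|\ell(X,Y)_j|^2/T+o(1)$. The open set
\[
\Big\{(a,\tilde a):\ \sum_j\omega_j(|a_j|^2-2|\tilde a_j|^2)>M+1,\quad\sum_j\omega_j(|a_j|^2+|\tilde a_j|^2)<3M-1\Big\}
\]
is nonempty, so it has positive $\pi_2$-measure. Suppose that both runs settle. By part (ii) and Lemma \ref{mom}, the favourable times in $[0,t]$ have Lebesgue measure at least $cS_t$ for large $t$. Hence at least $ct/(\ln t)^3$ of the $\tau_i$ lie in $[0,t]$, and $\sum_i\tau_i^{-1/2}=\infty$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many trials succeed.

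At the end of a successful trial $|\tilde\eta-\eta|\ge c$. Since $|Z|,|\tilde Z|\le1$, this gives $|(\Delta^x,\Delta^y)|\ge c/2$ at late times. By Lemma \ref{cone} and \eqref{lin}, for $t\ge t_*$ and $0\le s\le1$,
\[
\Delta^x_{t+s}=\Delta^x_t+s\Delta^y_t+O\big(s^2|(\Delta^x_t,\Delta^y_t)|\big).
\]
For a fixed small $s$ this implies $|\Delta^x_t|+|\Delta^x_{t+s}|\ge c|(\Delta^x_t,\Delta^y_t)|$, which completes the proof.
\end{proof}

\subsection{Weak coupling limit}
\begin{proof}[Proof of Theorem \ref{sign}]
Write $a_j=R_je^{i\theta_j}$ and $v_j=e^{i\theta_j}(u_j+iw_j)$. On $\{r=0\}$, formula \eqref{DN} gives
\[
Q=-\frac12\sum_j\gamma_j|v_j|^2-2\sum_{j,k}b_{jk}R_jR_kw_ju_k .
\]
We have $2|w_ju_k|\le1$ and $\int R_jR_k\,d\pi\le(\omega_j\omega_k)^{-1/2}$. Integration against $\nu_0$ proves \eqref{upper}.

By \eqref{scal}, the limit in \eqref{weak} is that of $\varepsilon^2\Lambda(\gamma,\varepsilon^{-3}b)$ as $\varepsilon\downarrow0$. We use the moving frame and the rescaling of \cite{PW,Bax,CE}. The additional points are the singularities at $R_j=0$, which we handle by a norm depending on the radial path, and the positivity of $\mathcal L$ for coupled modes.

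\emph{Step 1: rescaling.} Replace $b$ by $\varepsilon^{-3}b$ and start $(a,v)$ from the corresponding $\nu_0$. Let $v$ evolve by the linearised equation, without normalisation. In polar coordinates,
\[
dR_j=\Big(\frac{\sigma_j^2}{2R_j}-\frac{\gamma_jR_j}2\Big)ds+\sigma_j\,d\beta_j',\qquad d\theta_j=-\varepsilon^{-3}\sum_kb_{jk}R_k^2\,ds+\frac{\sigma_j}{R_j}\,d\beta_j,
\]
with independent Brownian motions $\beta$ and $\beta'$. The $R_j$ never vanish and their law does not depend on $\varepsilon$. Moreover $\beta$ is independent of the initial data and of the whole path of $R=\operatorname{diag}(R_j)$.

Put $\hat u=u/\varepsilon$, measure time in units of $\varepsilon^2$, and rescale $\beta$ accordingly. With $R$ evaluated at time $\varepsilon^2s$, we obtain the Stratonovich system
\begin{equation}\label{resc}
\begin{aligned}
d\hat u_j&=-\tfrac12\varepsilon^2\gamma_j\hat u_j\,ds+\frac{\sigma_j}{R_j}w_j\circ d\beta_j,\\
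dw_j&=-\tfrac12\varepsilon^2\gamma_jw_j\,ds-2(RbR\hat u)_j\,ds-\varepsilon^2\frac{\sigma_j}{R_j}\hat u_j\circ d\beta_j .
\end{aligned}
\end{equation}
Let $M^\varepsilon_s$ be its fundamental matrix, and let $e$ be the initial value of $(\hat u,w)$ normalised to length one. For fixed $\varepsilon$, the process $\ln(|(\hat u,w)|/|v|)$ is bounded and stationary. So for every integer $\tau\ge1$,
\begin{equation}\label{FK}
\varepsilon^2\Lambda(\gamma,\varepsilon^{-3}b)=\tau^{-1}\E\ln|M^\varepsilon_\tau e| .
\end{equation}
For $\varepsilon=0$, the matrix $R$ in \eqref{resc} is frozen at $R(0)$. The substitution $(\hat u,w,\beta)\mapsto(-2R\hat u,R^{-1}w,-\beta)$ then turns \eqref{resc} into \eqref{nil}. By continuous dependence of linear equations on their coefficients, $\ln|M^\varepsilon_\tau e'|-\ln|M^0_\tau e'|\to0$ in probability, uniformly over unit vectors $e'$.

\emph{Step 2: uniform integrability.} Condition on the initial data and on the path of $R$, and put
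\[
\varkappa=\max\Big(\varepsilon,\ \min\Big(1,\min_{j,\ s\le\varepsilon^2\tau}R_j(s)\Big)\Big).
\]
In the variables $(\varkappa\hat u,w)$, the noise coefficients are $\sigma_j\varkappa/R_j$ and $-\sigma_j\varepsilon^2/(\varkappa R_j)$. If $\varkappa=\varepsilon$, the noise acts by rotations and does not change the norm. If $\varkappa>\varepsilon$, then $\varkappa\le R_j$ and both coefficients are bounded by $\sigma_j$. In both cases, It\^o's formula for the logarithm of the norm gives
\begin{equation}\label{UI}
\big|\ln|M_\tau^\varepsilon e|\big|\le|\ln\varkappa|+C\tau\Big(1+\varkappa^{-1}\sup_{s\le\varepsilon^2\tau}|R(s)|^2\Big)+|\mathsf M_\tau|,
\end{equation}
where $\mathsf M$ is a martingale with $\langle\mathsf M\rangle_\tau\le C\tau$. This includes the case $\varepsilon=0$.

The process $R_j$ has the law of $e^{-\gamma_js/2}|a_j(0)+\mathsf N_s|$, where $\mathsf N$ is a Gaussian martingale independent of $a_j(0)$. As $a_j(0)$ has a bounded density in the plane, for $0<x\le1$ and $\varepsilon^2\tau\le1$ we get
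\[
\Prob\Big(\min_{s\le\varepsilon^2\tau}R_j(s)<x\Big)\le C\,\E\Big(x+\sup_{s\le\varepsilon^2\tau}|\mathsf N_s|\Big)^2\le C(x^2+\varepsilon^2\tau).
\]
Since $\varkappa\ge\varepsilon$, it follows that $\Prob(\varkappa<x)\le C\tau x^2$. By H\"older's inequality, the right side of \eqref{UI} is bounded in $L^{3/2}$ as $\varepsilon\downarrow0$, for fixed $\tau$. So $M^\varepsilon_\tau$ may be replaced by $M^0_\tau$ in \eqref{FK}, with an error $o(1)$.

Let $\mathcal L_\tau^-(a)$ and $\mathcal L^+_\tau(a)$ be the minimum and maximum over unit vectors $e'$ of $\tau^{-1}\E[\ln|M_\tau^0e'|\mid a(0)=a]$. We have shown that every limit point of $\varepsilon^2\Lambda(\gamma,\varepsilon^{-3}b)$ lies between $\int\mathcal L^-_\tau d\pi$ and $\int\mathcal L_\tau^+d\pi$. By \eqref{UI} with $\varepsilon=0$,
\[
|\mathcal L^\pm_\tau(a)|\le C(1+|a|^2)/\min(1,|a_1|,\dots,|a_n|),
\]
and this bound is $\pi$-integrable. By dominated convergence, it remains to prove that $\mathcal L_\tau^\pm(a)\to\mathcal L(a)>0$ as $\tau\to\infty$.

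\emph{Step 3: the frozen system.} We use Furstenberg's theorem in the following form \cite[Part A, Chapter III]{BL}. Consider independent, identically distributed matrices of determinant one with integrable logarithmic norm. Suppose that the closed group generated by their support is noncompact and preserves no finite union of proper nonzero subspaces. Then the top exponent of their products $M_\tau$ is positive, and $\tau^{-1}\E\ln|M_\tau e'|$ converges to it uniformly over unit vectors $e'$.

We apply this to the time-one matrix of \eqref{nil}. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put
\[
P_0(w,u)=(bu,0),\qquad P_j(w,u)=(0,w_je_j).
\]
These matrices have square zero, so the It\^o and Stratonovich forms of \eqref{nil} agree and the determinant is one. By the support theorem, the group contains $e^{(1-s)P_0}e^{xP_j}e^{sP_0}$ for all $s\in[0,1]$ and $x\in\R$. Hence it contains $e^{-sP_0}e^{xP_j}e^{sP_0}$. So it is noncompact, and its Lie algebra contains $(I-sP_0)P_j(I+sP_0)$ for $s\in[0,1]$. Comparing powers of $s$, the Lie algebra contains $P_j$ and the matrices
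\[
[P_j,P_0](w,u)=(-w_jbe_j,\ (bu)_je_j),\qquad P_0P_jP_0(w,u)=((bu)_jbe_j,\ 0).
\]

Let $\mathcal V\ne\{0\}$ be a subspace invariant under all of these. Since $b$ is invertible, the matrices $P_0P_jP_0$ show that $\mathcal V$ contains a vector with $w\ne0$. Applying $P_j$ gives $(0,e_j)\in\mathcal V$ for some $j$. As $[P_k,P_0](0,e_j)=b_{kj}(0,e_k)$ and the graph is connected, $\mathcal V$ contains every $(0,u)$. Applying $P_0P_kP_0$ gives every $(be_k,0)$, so $\mathcal V=\R^{2n}$. The identity component of the group thus acts irreducibly. It would preserve each maximal member of an invariant finite union of subspaces, so no such union exists. Furstenberg's theorem applies, and its conclusion is unaffected by the fixed linear substitution in Step 1.
\end{proof}

\section{Conclusions}\label{sec:concl}
With the temperature placed as in \eqref{gl3}, generalised Langevin annealing keeps friction and anharmonicity in balance for all time. Convergence to the minimiser and reproducibility of the trajectory are then different properties. At a generic minimum with $\Lambda\neq0$, the second is decided by the sign of $\Lambda$, and it cannot be restored by cooling more slowly.

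Several questions remain. When $\Lambda=0$, we prove only that the logarithm of the distance is $o(S_t)$. We do not know whether $\kappa\mapsto\Lambda(\kappa\gamma,b)$ changes sign exactly once. Resonant minima are not covered. At a resonance of order three the cubic part of $U$ acts faster than the friction, so a different rate should be expected. Finally, our results concern continuous time, and it would be useful to know which discretisations retain the two regimes.

\appendix
\section{Additional Results}\label{app}
We show that the unstable regime needs both the auxiliary variable and the position of the temperature in \eqref{gl3}. For the dynamics below, settling is defined by \eqref{settle} with $\zeta$ the full state.

\begin{prop}
Consider \eqref{od}, or \eqref{ud}, or \eqref{gl} with its last line replaced by
\[
dZ_t=-\lambda Y_t\,dt-AZ_t\,dt+\sqrt{T_t}\,\Sigma\,dW_t .
\]
If two runs with the same noise settle, then their difference satisfies $\limsup_{t\to\infty}S_t^{-1}\ln|\Delta_t|<0$.
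\end{prop}

\begin{proof}
In the first and third cases the drift does not depend on time, and its derivative at $0$ has spectrum in the open left half-plane. In the third case this holds because the quadratic energy decreases at rate $z^\top Az$: an eigenvector with an imaginary eigenvalue would have $z=0$, hence $y=0$, hence $x=0$. So some positive definite quadratic form in $\Delta$ decays at a fixed rate while both runs are near $0$, and grows at a bounded rate otherwise. The remaining times have measure $o(S_t)$, and $S_t=o(t)$. The claim follows.

For \eqref{ud}, put $w=T\Delta^y/\mu$ and $u=\Delta^x+w$. With $H_t$ as in \eqref{lin},
\[
\frac12\frac d{dt}(|u|^2+|w|^2)=-\frac T\mu(u\cdot H_tu-w\cdot H_tw)-\frac\mu T|w|^2+\frac{\dot T}T(u+w)\cdot w .
\]
For large $t$, this is at most $-cT(|u|^2+|w|^2)$ while both runs are near $0$, and at most $CT(|u|^2+|w|^2)$ otherwise. The claim follows from \eqref{settle} and $\ln T_t=o(S_t)$.
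\end{proof}

\end{document}
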